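\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Op}{O_\prec}

\begin{document}
\title{The H\"older threshold for the central limit theorem\\ in one-cut Wigner-Dyson ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth linear statistics of a one-cut Wigner-Dyson ensemble on a compact interval, centered by the equilibrium measure, are shown to be asymptotically gaussian, with the covariance of Br\'ezin, Zee and Beenakker, if the potential is of class $C^s$ with $s>\max(1,2-2/\beta)$. We assume a positive density inside the band and power-law bounds at its edges. The exponent is sharp for every $\beta>2$: if $1<s<2-2/\beta$, there are arbitrarily small $C^s$ potentials for which a smooth linear statistic, centered in the same way, is not tight.
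\end{abstract}

\section{Introduction}

How much do the fluctuations of a random spectrum know about the potential that confines it? Consider $N$ eigenvalues in a compact interval $J$, with the Wigner-Dyson distribution
\begin{equation}\label{P}
P(\lambda)=Z^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i e^{-\beta NV(\lambda_i)},\qquad\beta>0,
\end{equation}
where $V$ is continuous. Suppose that the equilibrium measure $\mu$ has a density $\rho$ supported on one interval $[a,b]$. Put $U(z)=\int\log|z-x|\,d\mu(x)$. Then $\zeta=V-U-\mathrm{const}$ vanishes on $[a,b]$ and is non-negative on $J$. We study
\[
X(f)=\int f\,d\nu,\qquad \nu=\sum_i\delta_{\lambda_i}-N\mu .
\]

For $\beta=2$ and even polynomial $V$, Br\'ezin and Zee \cite{BZ} found that the smoothed two-point correlator depends on $V$ only through the end points (see also Ref.~\cite{AJM}). Beenakker \cite{Bee} argued, by linear response, that this is so for $\beta=1,2,4$, for any potential, and for fixed as well as free end points. His argument makes $X(f)$ gaussian, with variance
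\begin{equation}\label{var}
\sigma_f^2=\frac1\beta\int_a^b\phi_f f'\,dx,\qquad
\phi_f(x)=\frac1{\pi^2}\,{\cal P}\!\int_a^b\left[\frac{(x-a)(b-x)}{(y-a)(b-y)}\right]^{1/2}\frac{f(y)}{y-x}\,dy .
\end{equation}

Johansson \cite{Joh} proved the central limit theorem for polynomial potentials and all $\beta$. It was extended to analytic potentials in Refs.~\cite{BG,Shc}, and to $V\in C^6$ by Bekerman, Lebl\'e and Serfaty \cite{BLS}. Rates of convergence are known for somewhat smoother $V$ \cite{rates}. Recently Dworaczek Guera, Memin and Pain \cite{DMP} treated the potentials $|x|^p$, $p\geq2$, which are smooth except at one point. For $\beta=2$ there is also a criterion in terms of recurrence coefficients \cite{BD}. (The regularity required of $f$ is a separate question; see Ref.~\cite{Zha}.)

Here we determine the H\"older exponent that the theorem requires of the potential. Let $d(x)$ be the distance from $x$ to $\{a,b\}$, and let $0<\alpha<1$. We say that $(H_\alpha)$ holds if, for some $C_0\geq1$,
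\begin{align*}
&C_0^{-1}d(x)^{C_0}\leq\rho(x)\leq C_0\,d(x)^{-1+1/C_0}&&(a<x<b),\\
&|\rho(x)-\rho(y)|\leq C_0\,d(x)^{-C_0}|x-y|^\alpha&&(a<x<b,\ |x-y|\leq d(x)/2),\\
&\zeta(x)\geq C_0^{-1}d(x)^{C_0}&&(x\in J\setminus[a,b]).
\end{align*}
Inside the band this says that $\rho>0$ and, by Privalov's theorem, that $V\in C^{1+\alpha}$. Each edge may be fixed, free or multicritical.

\begin{theorem}\label{T1}
Let $\beta>0$, and assume $(H_\alpha)$ with $\max(0,1-2/\beta)<\alpha<1$. For $f\in C^\infty(J)$, the variable $X(f)$ converges in law, and with all its moments, to a gaussian with variance \eqref{var} and mean
\[
m_f=\Big(\frac1\beta-\frac12\Big)\int_a^b\phi_f'\log\rho\,dx .
\]
The moments converge uniformly over potentials with the same $J,a,b,\alpha,C_0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\beta>2$, $0<\alpha<1-2/\beta$ and $J=[-1,1]$. Every neighborhood of $0$ in $C^{1+\alpha}(J)$ contains a potential which satisfies $(H_\alpha)$ and has the following property: for some $f\in C^\infty(J)$ and infinitely many $N$,
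\[
\mathbb P\big(|X(f)|>\sqrt{\log N}\,\big)>\tfrac13 .
\]
\end{theorem}

Thus any H\"older condition on $V'$ suffices in the orthogonal and unitary ensembles, while in the symplectic ensemble the threshold is $V\in C^{3/2}$.

The exponent can be guessed from the correlator itself. According to Eq.~\eqref{var}, the counting function has variance $\sigma^2\approx(\beta\pi^2)^{-1}\log N$. The oscillation of the density at the level spacing is therefore damped by $e^{-2\pi^2\sigma^2}=N^{-2/\beta}$, which is Haldane's exponent \cite{Hal}. A $C^{1+\alpha}$ potential can couple to this oscillation with strength $N^{-\alpha}$ per eigenvalue. The total coupling $N^{1-\alpha-2/\beta}$ is large when $\alpha<1-2/\beta$. This is the pinning mechanism of Schmid and of Kane and Fisher \cite{SKF}.

Sections 2 and 3 contain the tools. In Secs.~4 and 5 we show that local observables forget distant boundary conditions at any power below $\min(1,2/\beta)$. Conditioned log-gases were studied by Erd\H os and Yau \cite{EY}; for decay of correlations and tail triviality in the bulk limit see Ref.~\cite{DM}. The two theorems are proved in Secs.~6 and 7.

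\section{Rigidity and monotonicity}

We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\leq(\log N)^CY$ for large $N$. An event is \emph{overwhelming} if its complement has probability smaller than every power of $1/N$. All estimates are uniform: the power of $\log N$ in a conclusion depends only on the fixed parameters and on the powers in the hypotheses.

Put $d_N=(\log N)^{-10}$ and call $[a+d_N,b-d_N]$ the \emph{bulk}. An \emph{admissible} ensemble is obtained by replacing $\rho$ in the bulk by an $N$-dependent density of the same mass, for which $\rho$, $1/\rho$ and the $C^\alpha$ seminorm of $\rho$ are $\prec1$ there. Its potential is $U+\zeta$, with $U$ recomputed and $\zeta$ unchanged. An ensemble satisfying $(H_\alpha)$ is itself admissible.

For the ensemble at hand, let $F$ and $h$ be the distribution functions of $\mu$ and $\nu$. We order the eigenvalues and put $z_j=NF(\lambda_j)$. A configuration is \emph{$K$-good} if $\sup|h|\leq K$. This implies $|z_j-j|\leq K$ for all $j$, and the converse holds with $K+1$. Let $K_0=\log^4N$.

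The first lemma adapts the discrepancy estimates of Blatt and Totik \cite{BT}. Lagrange interpolation has been applied to Coulomb gases by Ameur and Romero \cite{AR}.

\begin{lemma}\label{rig}
In an admissible ensemble, with overwhelming probability, the configuration is $K_0$-good and $N\zeta(\lambda_j)\leq\log^3N$ for all $j$. The density of one (unordered) eigenvalue, given the others, is at most $N^C$. The same holds if $P$ is multiplied by $\exp\sum g(\lambda_i)$ with $|g|\leq2$. It also holds for the circular ensemble, with or without such a factor, with $\mu$ uniform and $\zeta=0$.
\end{lemma}

\begin{proof}
In this proof the eigenvalues are unordered. Put
\[
\Phi(z)=\int\log|z-x|\,d\nu(x),\qquad\Phi_j(z)=\Phi(z)-\log|z-\lambda_j|,\qquad e^{\beta S}=\int_a^be^{\beta\Phi}dx .
\]
Given the other eigenvalues, $\lambda_j$ has density proportional to $e^{\beta(\Phi_j-N\zeta)+g}$, and the normalization is at least $ce^{\beta S}$. Let $t=\log^{5/2}N$. The density, evaluated at $\lambda_j$, is less than $e^{-\beta t}$ with probability at most $|J|e^{-\beta t}$. So with overwhelming probability
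\begin{equation}\label{fek}
\Phi_j(\lambda_j)-N\zeta(\lambda_j)\geq S-t-C\quad\text{for all }j.
\end{equation}

Since $\mu(I)\prec|I|^{1/C_0}$ for intervals $I$, we can choose $\eta=N^{-C}$ so small that $N|U(x+i\eta)-U(x)|\leq1$ on $J$, and $N\mu(I)\leq1$ if $|I|\leq N^3\eta$. The function $e^{\beta\Phi/3}$ is subharmonic off $[a,b]$, including at infinity. For $\operatorname{Im}z\geq\eta$, harmonic measure at $z$ is at most $N^C$ times the arcsine law, whose density lies in $L^{3/2}$. H\"older's inequality gives
\begin{equation}\label{up}
\Phi(z)\leq S+C\log N\qquad(\operatorname{Im}z\geq\eta).
\end{equation}
Hence $\Phi_j\leq S+C\log N$ on $J$. This proves the bound on the density and, by \eqref{fek}, the bound on $\zeta$.

Let $\Pi(z)=\prod_j(z-\lambda_j)$ and $\tilde\Pi(z)=\prod_{k=1}^{N-1}(z-F^{-1}(k/N))$. Integration by parts gives $\log|(z-b)\tilde\Pi(z)|=NU(z)+O(\log N)$ for $\operatorname{Im}z\geq\eta$, so $|\tilde\Pi|\leq N^Ce^{NU}$ on $J$. Insert this and \eqref{fek} in Lagrange's formula
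\[
\frac{\tilde\Pi(z)}{\Pi(z)}=\sum_j\frac{\tilde\Pi(\lambda_j)}{\Pi'(\lambda_j)(z-\lambda_j)} .
\]
The result is $\Phi(z)\geq S-t-C\log N$ for $\operatorname{Im}z\geq\eta$. With \eqref{up} and $\Phi(\infty)=0$, this gives $|\Phi|\leq Ct$ there.

It follows that $|\nabla\Phi|\leq Ct/\operatorname{Im}z$ for $\operatorname{Im}z\geq2\eta$. Also $|\nabla\Phi|\leq CN/(\operatorname{Im}z)^2$. Integrating down from $i\infty$, we find that the conjugate function of $\Phi$ is $O(t\log N)$ at height $2\eta$. That function is $-\pi$ times the Poisson integral of $h$. Now $|h|\leq N$, and $h(x)\leq h(y)+1$ for $x\leq y\leq x+N^3\eta$. Evaluating the Poisson integral at $x\pm N^3\eta/2$ gives $|h(x)|\leq Ct\log N$.

On the circle the same proof applies in the unit disc, with $\tilde\Pi=1$ and $\Phi(0)=0$.
\end{proof}

Next consider ordered particles labelled by $\mathbb Z$, with the weight \eqref{P}. Each particle is either confined to an interval or frozen at a point. All but finitely many are frozen at $\pm\infty$, which means that they are absent.

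\begin{lemma}\label{mono}
(i) Suppose that, for each label, both end points of the constraint in a second such system are at least as large as in the first. Then the second system stochastically dominates the first.

(ii) Let $K\prec1$. In an admissible ensemble, take a $K$-good configuration and either one interval in the bulk, or two separated by at least one eigenvalue. Resample the eigenvalues in these intervals from their conditional law, keeping the number in each. With overwhelming probability the result is $K'$-good, where $K'\prec1$.
\end{lemma}

\begin{proof}
The function $\beta\log(y-x)$ is supermodular on $x<y$. The two densities therefore satisfy $p_1(x\wedge y)p_2(x\vee y)\geq p_1(x)p_2(y)$, which implies domination by the Holley-Preston theorem \cite{Pre}. Frozen and absent particles are obtained as limits.

For (ii), let $\cal S$ be the set of resampled labels and $n=\lceil K+K_0\rceil+2$. By Lemma~\ref{rig}, we can freeze the eigenvalues with labels outside ${\cal S}+n$ at values for which the conditional law is overwhelmingly $K_0$-good. The free particles are confined by their nearest frozen neighbors. Lower all labels of this system by $n$ and apply (i). It gives $z_j\leq j+n+K_0$ for all $j\in\cal S$, with overwhelming probability. The lower bound is symmetric.
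\end{proof}

Quantities that we estimate on good configurations are always bounded by a power of $N$ on the others. The exceptional events in Lemmas~\ref{rig} and~\ref{mono} can therefore be ignored in expectations.

\section{Method of displacements}

We use two changes of variables, of the kind employed in Refs.~\cite{Joh,Shc,BLS}. Put $k[\psi](x,y)=(\psi(x)-\psi(y))/(x-y)$ and
\begin{equation}\label{A}
A(\psi)=\frac\beta2\iint k[\psi]\,d\nu\,d\nu+\Big(1-\frac\beta2\Big)\int\psi'\,d\nu .
\end{equation}
Let $H\phi(x)={\cal P}\int\phi(y)(x-y)^{-1}dy$ and $\Lambda=(-d^2/dx^2)^{1/2}$, so that $(H\phi)'=\pi\Lambda\phi$.

First, displace the eigenvalues at fixed potential. Let $\phi$ be smooth, with compact support in an open set where $\rho$ is smooth and positive, and let $\psi=\phi/(N\rho)$. Then
\begin{equation}\label{loop}
D_\phi:=\sum_i\big[\psi(\lambda_i)\partial_i\log P+\psi'(\lambda_i)\big]
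=\beta\pi\int h\,\Lambda\phi\,dx+\Big(1-\frac\beta2\Big)\int\phi'\log\rho\,dx+A(\psi).
\end{equation}
To check this, substitute $\psi V'=\int k[\psi](\cdot,y)\,d\mu(y)+N^{-1}H\phi$ and expand around $N\mu$. The two terms $\pm\beta N\int\phi V'$ cancel, and $\int H\phi\,d\nu=-\pi\int h\Lambda\phi$.

Second, displace the eigenvalues together with $\mu$. Let $T_0,T_1$ be the quantile functions $F^{-1}$ of two admissible ensembles. Then $T_t=(1-t)T_0+tT_1$ defines an admissible ensemble for $0\leq t\leq1$. Write its density $P_t$ using the coordinates $z_j$ in the bulk. Since $V=U+\zeta$, differentiation gives
\begin{equation}\label{interp}
\partial_t\log P_t=A(\psi_t)+\mathrm{const},\qquad\psi_t=(T_1-T_0)\circ T_t^{-1}.
\end{equation}
In our applications $\psi_t$ has compact support inside the bulk.

An \emph{observable} in an interval is a function of the unlabelled configuration in that interval.

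\begin{lemma}\label{dec}
Let $\psi$ be supported in an interval $I$ whose $C/N$-neighborhood lies in the bulk. Suppose that $\psi'\prec(\ell_*/N)^\alpha$ and that the $C^\alpha$ seminorm of $\psi'$ is $\prec1$. Then $A(\psi)$ is a sum of observables, indexed by scales $\ell=1,2,4,\dots,O(N)$ and by boxes. The boxes of scale $\ell$ are intervals of length comparable to $\ell/N$, with bounded overlap, within distance $O(\ell/N)$ of $I$. On $K$-good configurations, $K\prec1$, each observable of scale $\ell$ is
\[
\prec\varpi(\ell):=\big(\min(\ell,\ell_*)/N\big)^\alpha .
\]
\end{lemma}

\begin{proof}
To \emph{smooth at scale} $s$ will mean to convolve with a fixed even smooth probability density, rescaled to $[-s,s]$. Let $s=\ell/N$, and let $\psi^\ell$ be $\psi$ minus its smoothing at scale $s$. Then
\[
\psi^\ell\prec s\varpi(\ell),\qquad(\psi^\ell)'\prec\varpi(\ell),\qquad\partial^i(\psi^\ell-\psi^{\ell/2})\prec s^{1-i}\varpi(\ell)\quad(i\leq3).
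\]
Let $\chi_\ell=\chi((x-y)/s)$, with $\chi$ a smooth cutoff equal to $1$ on $[-1,1]$, and let $k_\ell=\chi_\ell k[\psi^\ell]$. The difference
\[
k_\ell-k_{\ell/2}=\chi_{\ell/2}\,k[\psi^\ell-\psi^{\ell/2}]+(\chi_\ell-\chi_{\ell/2})\,k[\psi^\ell]
\]
is supported in $|x-y|\leq Cs$. Its derivatives $\partial_x^i\partial_y^j$, $i,j\leq1$, are $\prec s^{-i-j}\varpi(\ell)$. On $J^2$ the same is true of $k[\psi]-k_\ell$, at the first scale with $s\geq|J|$. Cut these kernels into boxes by a smooth partition of unity in $x$, and integrate by parts against $h(x)h(y)$. The remaining kernel $k_1$ is $\prec\varpi(1)$, and $|\nu|$ gives mass $\prec1$ to each of its boxes. The linear term in \eqref{A} is treated in the same way.
\end{proof}

\section{Loss of memory at constant density}

In Secs.~4--6 we assume the hypotheses of Theorem~\ref{T1}, and fix
\[
1-\alpha<\kappa<\min(1,2/\beta),\qquad\epsilon=(\alpha+\kappa-1)/20,\qquad M=N^{\alpha\epsilon/200}.
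\]
A \emph{window} is a set $B_R=\{x:|NF(x)-k|<R\}$, with $k$ an integer, such that $B_{3R}$ lies in the bulk. We shift the coordinate $z=NF(x)$ and the labels so that $k=0$. The \emph{exterior} $\xi$ is the configuration outside $B_R$. It determines $h$ there, and it is called $K$-good if it extends to a $K$-good configuration.

For an integer $r$, let $p_j(y|\xi)$ be the conditional density of the block $y=(z_{j+i})_{|i|\leq r}$. Let $\omega_i$ be the mass of $[i-\frac12,i+\frac12]$ under the arcsine law of $[-r,r]$. The position of the block is measured by $\bar y=\sum_i\omega_i(y_i-i)$. The next lemma says that the exterior affects the block only through this position.

\begin{lemma}\label{flat}
Suppose that an admissible ensemble has constant density on $B_R$. Let $K\prec1$, $r\geq N^\epsilon$ and $q=R/r$, with $(\log N)^C\leq q\leq M$ and $C$ sufficiently large. There are a function $Q(y)$ and numbers $|\bar\xi|\leq K+1$ such that
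\begin{equation}\label{fact}
p_j(y|\xi)=Q(y)\,G_\sigma(\bar y-j-\bar\xi)\,[1+\Op(1/q)]
\end{equation}
whenever $|j|\leq K$, $\xi$ is $K$-good and $\max_i|y_i-i|\leq K$. Here $G_\sigma$ is the centered gaussian density, and its variance $\sigma^2=(\beta\pi^2)^{-1}\log q+O(1)$ does not depend on $j,\xi,y$.
\end{lemma}

\begin{proof}
On $B_R$ the coordinate $z$ is affine in $x$, and we extend it affinely to the line. The estimates below hold for all $j$ and $y$ with $|j|+\max|y_i-i|\prec1$. Filling the two gaps between $y$ and $\xi$ with evenly spaced points gives a configuration with $h\prec1$. By Lemma~\ref{mono}, $h\prec1$ with overwhelming probability given $(j,y,\xi)$.

Let $w=rM^{-60}$. If $\phi\in C_c^\infty(B_R)$ and $\partial^i\phi=O(w^{-i})$ for $i\leq3$, then $\iint|\partial_x\partial_yk[\phi]|+\int|\phi''|=O(R/w^2)=O(M^{-79})$. The flow of $\phi$ preserves the order of the particles and fixes $\xi$. So \eqref{loop} gives
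\begin{equation}\label{marg}
\sum_i\big[\phi(y_i)\partial_i\log p_j+\phi'(y_i)\big]=\beta\pi\int\E[h\,|\,j,y,\xi]\,\Lambda\phi+\Op(M^{-79}).
\end{equation}

\emph{Translations.} Put $r_1=r+2w$ and $R_1=R-2w$. Let $e_0$ be continuous and even, equal to $1$ for $|z|\leq r_1$ and to $0$ for $|z|\geq R_1$, with
\[
e_0'(z)=-c_1|(z^2-r_1^2)(z^2-R_1^2)|^{-1/2}\qquad(r_1<z<R_1).
\]
The analytic function $[(z^2-r_1^2)(z^2-R_1^2)]^{-1/2}$ shows that $\Lambda e_0$ vanishes for $r_1<|z|<R_1$. Elsewhere it equals $\pm c_1|(z^2-r_1^2)(z^2-R_1^2)|^{-1/2}$, with the plus sign on the inner interval. Each of the two parts has mass $\pi/(\log q+O(1))$.

Let $\phi_0$ be $e_0$ smoothed at scale $w$. Then $\beta\pi\Lambda\phi_0=\sigma^{-2}(\omega_{\rm in}-\omega_{\rm out})$, with $\sigma$ as stated and two probability measures. In total variation $\omega_{\rm in}$ is within $O(q^{-2})$ of the arcsine law of $[-r,r]$, and $\omega_{\rm out}(B_R)=O(M^{-30})$. Inside the block,
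\[
h(z)=j-r-1+\#\{i:y_i\leq z\}-z ,
\]
and the arcsine average of this is $j-\frac12-\bar y+\Op(r^{-1/2})$. Define $\bar\xi=-\frac12-\int_{|z|\geq R}h\,d\omega_{\rm out}$. Equation \eqref{marg} becomes
\begin{equation}\label{trans}
\sum_i\partial_i\log p_j(y|\xi)=-\sigma^{-2}(\bar y-j-\bar\xi)+\Op(1/q).
\end{equation}

\emph{Positivity.} Fix a $K$-good exterior $\xi_*$, let $j_*=-\lceil3K\rceil-3$, and put
\[
g_i=\partial_i\log\frac{p_j(y|\xi)}{p_{j_*}(y|\xi_*)},\qquad c=\sum_ig_i .
\]
Apart from terms that depend on $y$ alone, $\partial_i\log p_j$ is the conditional expectation of $\beta\sum(y_i-x)^{-1}$, where $x$ runs over the particles outside the block. Each term increases with $x$. Relabel both systems so that the block has labels $-r,\dots,r$. By Lemma~\ref{mono}(i), $g_i\geq0$. By \eqref{trans},
\begin{equation}\label{c}
c=\sigma^{-2}(j+\bar\xi-j_*-\bar\xi_*)+\Op(1/q)\prec1 .
\end{equation}
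Let $\Delta=\E[h|j,y,\xi]-\E[h|j_*,y,\xi_*]-(j-j_*)$. It is $\prec1$ and vanishes inside the block. Since $\int\Lambda\phi=0$,
\begin{equation}\label{diff}
g_i=\beta\int\frac{d\Delta(x)}{y_i-x},\qquad\sum_i\phi(y_i)g_i=\beta\pi\int\Delta\,\Lambda\phi+\Op(M^{-79}).
\end{equation}

\emph{Other displacements.} We claim that $d_i=g_i-c\,\omega_i$ satisfies
\begin{equation}\label{l1}
\sum_i|d_i|\prec1/q .
\end{equation}
For $1\leq k\leq M^{12}$ let $e_k(z)=\operatorname{Re}\,(z/r-\sqrt{z^2/r^2-1})^k$, with the branch that vanishes at infinity. On $[-r,r]$ this is the Chebyshev polynomial ${\sf T}_k(z/r)$, and $\Lambda e_k=ke_k(r^2-z^2)^{-1/2}$. Outside, $\Lambda e_k=0$.

Cut $e_k$ off smoothly between $|z|=R/4$ and $R/2$. A dyadic decomposition of the discarded tail shows that $\Lambda e_k$ changes in $L^1$ by $O(k^2(4/q)^k)=O(2^{-k}/q)$. Smooth the result at scale $w$ and use it in \eqref{diff}. Smoothing moves a mass $O(k\sqrt{w/r})=O(M^{-18})$ of $\Lambda e_k$ out of the block. The value at $y_i$ is ${\sf T}_k(i/r)+O(M^{-18})$. Since $g_i\geq0$, $c\prec1$ and $\sum\omega_i{\sf T}_k(i/r)=O(k^2/r)$, we obtain
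\[
\sum_id_i{\sf T}_k(i/r)\prec2^{-k}/q+M^{-18}.
\]
For $k=0$ the sum vanishes. A function $v$ on $[-1,1]$, with $|v|\leq1$ and Lipschitz constant $O(M^{10})$, is within $\Op(M^{-2})$ of its Chebyshev sum of degree $M^{12}$. The coefficients are at most $2$. Hence
\begin{equation}\label{weak}
\sum_id_i\,v(i/r)\prec1/q .
\end{equation}

Take $v\geq0$ equal to $1$ on the boundary layer $r-|i|\leq rM^{-4}$, and supported in a layer twice as thick. The latter has arcsine mass $O(M^{-2})$. By positivity, the boundary layer contributes $\Op(1/q)$ to \eqref{l1}.

For $r-|i|\geq\frac12rM^{-4}$, integration by parts in the first formula of \eqref{diff} gives $d_{i+1}-d_i\prec M^8/r^2$. Now take the sequence that equals $\operatorname{sign}d_i$ outside the boundary layer and $0$ inside, and let $v$ be its moving average over $\lceil rM^{-10}\rceil$ sites. Transferring the average to $d_i$ changes the left side of \eqref{weak} by $\Op(M^{-2})$. This proves \eqref{l1}.

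\emph{Normalization.} Let $Q(y)=p_{j_*}(y|\xi_*)/G_\sigma(\bar y-j_*-\bar\xi_*)$. Consider the convex set of ordered blocks
\[
y=y^0+t(1,\dots,1),\qquad\overline{y^0}=0,\quad|y_i^0-i|\leq2K',\quad|t|\leq K' .
\]
We choose $K'\prec1$ so large that $K'\geq2K+1+\log^2N$ and that this set is overwhelming for every $p_j(\cdot|\xi)$ in the statement. By \eqref{c} and \eqref{l1}, the gradient of $\log[p_j/(QG_\sigma(\bar y-j-\bar\xi))]$ has $\ell^1$ norm $\prec1/q$ on the set. So \eqref{fact} holds there up to a factor $C_{j,\xi}$. By \eqref{trans}, $Q(y)=Q(y^0)[1+\Op(1/q)]$. Integrating over $t$ and $y^0$ shows that $C_{j,\xi}$ is independent of $j$ and $\xi$, up to $1+\Op(1/q)$. We absorb it into $Q$.
\end{proof}

\section{Loss of memory at H\"older continuous density}

\begin{proposition}\label{mix}
Let $K\prec1$ and $N^\epsilon\leq\ell\leq R\leq N^{1-\epsilon}$. In any admissible ensemble, the laws of the configuration in $B_\ell$, given two $K$-good exteriors of the concentric window $B_R$, differ in total variation by $\Op((\ell/R)^\kappa)$.
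\end{proposition}

\begin{proof}
The statement is trivial for $R=N^\epsilon$. Assume it for $R\leq L$, for all admissible ensembles and all $K\prec1$. We prove it for $L<R\leq ML$. The number of such steps is bounded independently of $N$, so the powers of $\log N$ remain bounded.

\emph{Step 1: $\ell\geq L$.} Put $r=\lceil2\ell\rceil$ and $q=R/r$. We may assume that $q$ exceeds a large power of $\log N$. Let $T_1$ be the quantile function. Define $T_0$ by replacing $T_1$ on $B_R$ by its tangent at the center, using a smooth cutoff supported in $B_{2R}$. This gives an admissible ensemble with constant density on $B_R$. The functions $\psi_t$ of Eq.~\eqref{interp} satisfy the hypotheses of Lemma~\ref{dec}, with $I=B_{2R}$ and $\ell_*=R$. The block densities obey
\[
\partial_t\log p_j^t(y|\xi)=\E_t[A(\psi_t)\,|\,j,y,\xi]-\E_t[A(\psi_t)\,|\,\xi].
\]

Consider an observable of scale $\ell'$ in $A(\psi_t)$. In the coordinate $z$ its box has length $\prec\ell'$. Let $D$ be the distance of the box from $\{\pm r,\pm R\}$. Unless $D\prec\ell'$, there are three cases.
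\begin{itemize}
\item The box lies inside the block. Then the observable is a function of $y$, independent of $j$.
\item The box lies outside $B_R$. Then it is a function of $\xi$.
\item The box lies in a gap. Then we condition further on the exterior of a window of radius $\min(D/2,L)$ around it.
\end{itemize}
In the third case, Lemma~\ref{mono} and the induction hypothesis show that the conditional expectation is independent of $j,y,\xi$, up to an error
\[
\prec\varpi(\ell')\min\bigg\{1,\Big(\frac{\ell'+N^\epsilon}{\min(D,L)}\Big)^\kappa\bigg\}.
\]
If the window is too small for the induction hypothesis, or if $D\prec\ell'$, this error bound holds trivially. There are $\Op(1+D/\ell')$ boxes within distance $D$, and $\Op(1+R/\ell')$ in all. Since $R\leq ML$, the errors add up to
\begin{equation}\label{thr}
\prec\Big(\frac RN\Big)^\alpha+\sum_{\ell'\leq R}\Big(\frac{\ell'}N\Big)^\alpha\frac{(\ell'+N^\epsilon)^\kappa}{\ell'}\,MR^{1-\kappa}
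\prec M\Big(\frac RN\Big)^\alpha+MN^{\epsilon+1-\alpha-\kappa}\prec\frac1M .
\end{equation}
This is where $\alpha+\kappa>1$ is needed. Integrating over $t$ and using Lemma~\ref{flat} at $t=0$, we find
\[
p_j^1(y|\xi)=Q_1(y)\,Q_2(\xi)\,G_\sigma(\bar y-j-\bar\xi)\,[1+\Op(1/q)],
\]
with $Q_1$ and $Q_2$ independent of $j$.

Now let $j$ be the random label of the first eigenvalue with $z_j\geq0$. With overwhelming probability $|j|+\max|y_i-i|\leq K_1$ for some $K_1\prec1$, and then $y$ determines the configuration in $B_\ell$. Up to negligible mass, the density of $y$ is $1_{y_{-1}<0\leq y_0}\sum_jp_j^1(y|\xi)$, where we sum over $|j|\leq K_1+K+1+\log^2N$. By Poisson summation,
\begin{equation}\label{theta}
\sum_{j\in\mathbb Z}G_\sigma(x-j)=1+O(e^{-2\pi^2\sigma^2})=1+O(q^{-2/\beta}),
\end{equation}
and the omitted terms are negligible. The density is therefore $Q_1(y)Q_2(\xi)[1+\Op(q^{-\kappa})]$ on a set of overwhelming probability which does not depend on $\xi$. Normalization fixes $Q_2(\xi)$ to the same accuracy. This proves the claim for $\ell\geq L$.

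\emph{Step 2: a covariance bound.} Let $\ell\leq L$, and let $O$ be an observable in $B_\ell$ with $|O|\leq1$. Let $\hat h$ be $h$ truncated at a level $\prec1$. Put $Y=\int\hat hu\,dx$ for a bounded function $u$, and let $Y_r$ be the same integral over the complement of $B_r$. Let $\Psi$ have Lipschitz constant $\prec1$. Write $\Psi(Y)-\Psi(Y_L)$ as a telescoping sum over dyadic radii $r$ between $\ell$ and $L$. The innermost term is $\prec\|u\|_\infty\ell/N$. The term at radius $r$ is $\prec\|u\|_\infty r/N$ and is a function of the exterior of $B_r$. Since $\kappa<1$, the induction hypothesis gives
\begin{equation}\label{cov}
\Cov\big(O,\Psi(Y)-\Psi(Y_L)\big)\prec\sum_r\Big(\frac\ell r\Big)^\kappa\frac rN\|u\|_\infty\prec\Big(\frac\ell L\Big)^\kappa\frac LN\|u\|_\infty .
\end{equation}
This holds in the full ensemble, and also given a good exterior of $B_L$.

\emph{Step 3: $\ell<L$.} Here ``good'' refers to a level $K'\prec1$ supplied by Lemma~\ref{mono} for the given exteriors of $B_R$. Let $\Omega$ be the expectation of $O$ given the exterior of $B_L$. Its oscillation over good configurations is $\prec(\ell/L)^\kappa$. We claim that if two good configurations agree in $B_r$, $L\leq r\leq R$, then their values of $\Omega$ differ by
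\begin{equation}\label{tail}
\Op\big((\ell/L)^\kappa L/r\big).
\end{equation}

We may assume that $r/L$ exceeds a large power of $\log N$. The two conditional laws in $B_L$ have the same number of particles. They differ by the potential of the eigenvalues outside $B_r$. Integration by parts shows that the derivative of this difference is $\prec N/r$ on $B_L$. So on an event that is overwhelming for both laws, their ratio is proportional to $e^Y$, where $u$ is supported in $B_L$ and $u\prec N/r$. In particular $Y$ and all the $Y_{r'}$ are bounded by $1$, and $Y_L=0$. Now \eqref{tail} follows from \eqref{cov}.

For $r=L,2L,4L,\dots\leq R$, let $\Omega_r$ be the infimum of $\Omega$ over good configurations with a given restriction to $B_r$. It is an observable in $B_r$. On good configurations both $\Omega_{2r}-\Omega_r$ and $\Omega-\Omega_r$ obey the bound \eqref{tail}. Apply Step 1 to $\Omega_L$ and to each increment. The expectations of $O$ under the two exteriors of $B_R$ then differ by
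\[
\prec\Big(\frac\ell L\Big)^\kappa\bigg[\sum_r\frac Lr\Big(\frac rR\Big)^\kappa+\frac LR\bigg]\prec\Big(\frac\ell R\Big)^\kappa .\qedhere
\]
\end{proof}

\section{Gaussian fluctuations}

We now prove Theorem~\ref{T1}, first replacing the ensemble by a smooth one. Let $T_1$ be the given quantile function. Let $T_0$ be its smoothing at scale $N^{-1/4}$ in the region $d(x)\geq3d_N$. We join it to $T_1$ by a cutoff with derivatives $\prec1$, so that $T_0=T_1$ where $d(x)\leq2d_N$. Lemma~\ref{dec} applies to $\psi_t$ with $\ell_*=N^{3/4}$. With $X=X(f)$, Eq.~\eqref{interp} gives
\begin{equation}\label{mom}
\frac d{dt}\E_tX^k=\Cov_t\big(X^k,A(\psi_t)\big)+k\,\E_t\Big[X^{k-1}\int f'\psi_t\,d\nu\Big].
\end{equation}
The last term is $\prec N^{-\alpha/4}$, after integration by parts.

For the covariance, note that $X=-\int\hat hf'$ with overwhelming probability. Use \eqref{cov} with $L=N^{1-\epsilon}$ and $\Psi(Y)=Y^k$ on the relevant range, and treat $\Psi(Y_L)$ directly by Proposition~\ref{mix}. An observable of scale $\ell$ in $A(\psi_t)$ then contributes $\Op(\varpi(\ell)N^{2\epsilon}(\ell/N)^\kappa)$. If its box does not fit in $B_L$, this bound is trivial. The total is
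\[
\prec N^{2\epsilon}\sum_\ell\varpi(\ell)(\ell/N)^{\kappa-1}\prec N^{2\epsilon}(\ell_*/N)^{\alpha+\kappa-1}=N^{-3\epsilon}.
\]
It remains to compute the moments at $t=0$. Let $\rho_0$ be the density of that ensemble.

Extend $\phi_f$ by zero. It is $[(x-a)(b-x)]^{1/2}$ times a smooth function. The function $H\phi_f-f$ is constant on $[a,b]$, and differs from this constant by $O(\sqrt{d(x)})$ outside. By Lemma~\ref{rig}, at most $2K_0$ eigenvalues lie outside $[a,b]$, all within distance $N^{-c}$. Thus $\int H\phi_f\,d\nu=X+o(1)$. Here and below, $o(1)$ is uniform on an overwhelming event.

Let $\phi$ be $\phi_f$ cut off smoothly between $d(x)=4d_N$ and $5d_N$. By scaling, $\|\Lambda(\phi-\phi_f)\|_{L^1}=O(\sqrt{d_N})$, and $K_0\sqrt{d_N}\to0$. The function $\psi=\phi/(N\rho_0)$ satisfies $\partial^i\psi\prec N^{-1+i/4}$ for $i\leq3$, so $A(\psi)\prec N^{-1/4}$. Also $\log(\rho_0/\rho)\prec N^{-\alpha/4}$. Hence
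\[
D_\phi=-\beta(X-m_f)+o(1),\qquad\sum_i\psi(\lambda_i)f'(\lambda_i)=\beta\sigma_f^2+o(1).
\]
Invariance of the integral under the flow of $\psi$ gives, for $k\geq0$,
\[
\E\big[D_\phi(X-m_f)^k\big]=-k\,\E\Big[(X-m_f)^{k-1}\sum_i\psi(\lambda_i)f'(\lambda_i)\Big].
\]
Odd values of $k$ show inductively that the even moments are bounded. Then
\[
\E(X-m_f)^{k+1}=k\sigma_f^2\,\E(X-m_f)^{k-1}+o(1),
\]
which is the gaussian recursion. All bounds depend on $V$ only through $J,a,b,\alpha,C_0$. This proves Theorem~\ref{T1}.\qed

\section{Pinning by a commensurate potential}

Let $\beta>2$ and $s=2/\beta<1$. We first show on the circle that a weak periodic potential with $n$ wells resists being filled with more than $n$ particles. We then transfer this to the interval. The proof uses the expansion of circular averages in Jack polynomials, for which see Refs.~\cite{JM,Gor}. Fendley, Lesage and Saleur \cite{FLS} applied these polynomials to the continuum pinning problem.

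\begin{lemma}\label{jack}
Let $0<\delta<1$, and let $Z_k$ be the average of $\prod_{j=1}^k|1-\delta e^{in\theta_j}|^{-\beta}$ in the circular ensemble of $k$ particles. Then, for $m\geq1$,
\begin{equation}\label{gap}
Z_{n+m}/Z_n\leq\big[\delta\,(n/m)^{1-s}\big]^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
We need three facts about the Jack polynomials $P_\gamma$ with parameter $s$ (Ref.~\cite{Mac}, Ch.~VI, Secs.~4 and 10).
\begin{itemize}
\item There are constants $b_\gamma>0$ with $\prod_{j,l}(1-x_ja_l)^{-\beta/2}=\sum_\gamma b_\gamma P_\gamma(x)P_\gamma(a)$.
\item In $n$ variables $P_{\gamma+(m^n)}=e^mP_\gamma$, where $e(x)=x_1\cdots x_n$.
\item In the circular ensemble of $k$ particles $x_j=e^{i\theta_j}$, the $P_\gamma$ with at most $k$ rows are orthogonal, and
\end{itemize}
\[
\E_k|P_\gamma|^2=\frac{{\cal N}_\gamma(k)}{b_\gamma},\qquad{\cal N}_\gamma(k)=\prod_{(i,j)\in\gamma}\Big(1+\frac{1-s}{k+sj-i}\Big).
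\]

Let $a_1,\dots,a_n$ be the $n$-th roots of $\delta$. The product in the first identity is then ${\cal G}(x)=\prod_j(1-\delta x_j^n)^{-\beta/2}$. For $k\geq n$,
\[
Z_k=\E_k|{\cal G}|^2=\sum_\gamma b_\gamma\,{\cal N}_\gamma(k)\,|P_\gamma(a)|^2 ,
\]
the sum being over partitions with at most $n$ rows. This formula defines $Z_k$ for real $k\geq n$. It decreases with $k$, because $s<1$.

Put $\gamma'=\gamma+(m^n)$. Since $|e|=1$ on the torus, $b_{\gamma'}{\cal N}_\gamma(n)=b_\gamma{\cal N}_{\gamma'}(n)$. The product formula gives ${\cal N}_{\gamma'}(n)={\cal N}_{(m^n)}(n)\,{\cal N}_\gamma(n+sm)$. Orthogonality now yields the exact identity
\[
\E_n\big[\bar e^{\,m}|{\cal G}|^2\big]=\sum_\gamma b_{\gamma'}{\cal N}_\gamma(n)P_{\gamma'}(a)\overline{P_\gamma(a)}
=e(a)^m\,{\cal N}_{(m^n)}(n)\,Z_{n+sm}.
\]
The left side has modulus at most $Z_n$. On the right, $|e(a)|=\delta$ and $Z_{n+sm}\geq Z_{n+m}$. Finally, $1+(1-s)t\geq(1+t)^{1-s}$ gives
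\[
{\cal N}_{(m^n)}(n)\geq\prod_{j=1}^m\Big(\frac{n+sj}{sj}\Big)^{1-s}\geq(n/m)^{(1-s)m}.\qedhere
\]
\end{proof}

Let $I=[\pi/4,3\pi/4]$, and let $n$ be of order $N$. We consider two kinds of gas. The first is the circular ensemble of $n$ particles, possibly with a factor $\exp\sum g_0(\theta_j)$, where $|g_0|\leq1$ and $g_0=0$ on $I$. The second is an ensemble satisfying $(H_\alpha)$, with a fixed smooth coordinate $\theta:(a,b)\to(0,\pi)$ in which $N\mu$ has density $n/2\pi$ on $I$.

\begin{lemma}\label{loc}
For $|g|\leq1$ supported in $I$ there is a number $\Gamma_n(g)$ such that, in each of these gases,
\[
\log\E\exp\sum_jg(\theta_j)=\Gamma_n(g)+\Op(1).
\]
Changing $g$ within distance $1/N$ of $\partial I$ changes $\Gamma_n(g)$ by $\Op(1)$.
\end{lemma}

\begin{proof}
Let $\nu_I$ be the restriction of $\nu$ to $I$. Call a configuration in $I$ \emph{$K$-regular} if the distribution function of $\nu_I$ is bounded by $K$ and no particle is within $e^{-\log^2N}$ of $\partial I$. Let $\Xi_K(k,g)$ be the integral, over ordered $K$-regular configurations of $k$ particles, of
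\begin{equation}\label{W}
\exp\Big[\frac\beta2\iint_{\theta\neq\theta'}\log|e^{i\theta}-e^{i\theta'}|\,d\nu_I\,d\nu_I+\sum_jg(\theta_j)\Big].
\end{equation}
For $K\prec1$, the potential $\int\log|e^{i\theta}-e^{i\theta'}|\,d\nu_I(\theta')$ is bounded above by a power of $\log N$. Its average over the middle half of $I$ is $\prec1$. The first bound controls the removal of a particle. The second, with Jensen's inequality, controls an insertion. Thus
\begin{equation}\label{ins}
\Xi_{K+1}(k\pm1,g)\geq e^{-(\log N)^C}\,\Xi_K(k,g).
\end{equation}

Consider a $K_0$-good exterior of $I$, with no particle within $e^{-\log^2N}$ of $\partial I$, and a $K$-regular interior, $K\prec1$. The weight of the gas, including $g$, is the product of \eqref{W}, a function of the exterior, and $e^{\Op(1)}$. Indeed, outside $I$ the potential of $\nu_I$ is $\prec1$, with derivative $\prec1/\operatorname{dist}(\cdot,I)$. Integration by parts shows that its interaction with the exterior is $\prec1$. In the second kind of gas, the change of coordinate adds only single and double integrals of smooth functions against $\nu_I$, and a constant. These integrals are also $\prec1$.

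By Lemma~\ref{rig}, such configurations with $K=2K_0$ carry at least half of the partition function. The partition function is therefore at most $e^{\Op(1)}\max_k\Xi_{2K_0}(k,g)$ times the largest exterior integral at fixed particle number. The reverse bound follows by using \eqref{ins} at most $4K_0$ times, to match the particle numbers. The exterior factor does not depend on $g$. So we may take
\[
\Gamma_n(g)=\log\max_k\Xi_{2K_0}(k,g)-\log\max_k\Xi_{2K_0}(k,0).
\]
The last assertion holds because a regular configuration has $\Op(1)$ particles within $1/N$ of $\partial I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
If $V=\sum V_k{\sf T}_k$ is small in $C^{1+\alpha}[-1,1]$, its equilibrium density is
\begin{equation}\label{small}
\rho(x)=\frac{1-\sum_kkV_k{\sf T}_k(x)}{\pi\sqrt{1-x^2}} .
\end{equation}
By Privalov's theorem the sum is small in $C^\alpha$, as a function of $\arccos x$. So $(H_\alpha)$ holds throughout a small ball around $0$, and we work inside this ball.

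Fix a smooth $V$ in the ball, and use the coordinate $\theta=\pi F(x)$. Choose $\varsigma\in C_c^\infty(0,\pi)$ with integral zero and $\varsigma=1/2\pi$ on $I$. Put
\[
f(x)=-\beta\int\log|x-x(\theta)|\,\varsigma(\theta)\,d\theta,\qquad V^\tau=V-\frac{\tau f}{\beta N}.
\]
Then $f$ is smooth. For $0\leq\tau=o(N)$ the equilibrium measure of $V^\tau$ is given by $N\mu^\tau=N\mu+\tau\varsigma\,d\theta$. On $I$ its density is $(n+\tau)/2\pi$, where $n=2N$.

Let $N$ be even. Choose $\alpha<\alpha'<1-s$, and $c_1>0$ with $(1-s)(1-c_1)>\alpha'$. Put $\delta=N^{-\alpha'}$ and $m=\lfloor N^{c_1}\rfloor$. Let $g$ be the function $-\beta\log|1-\delta e^{in\theta}|$ on $I$, cut off smoothly within $1/N$ of $\partial I$, and zero elsewhere. Then
\[
\|g/N\|_{C^{1+\alpha}}=O(N^{\alpha-\alpha'})\to0 .
\]
On the circle, switch on the periodic weight in one quarter at a time. Since $4$ divides $n$, Lemma~\ref{loc} gives $\log Z_k=4\Gamma_k(g)+\Op(1)$ for $k=n$ and $k=n+m$. By Lemma~\ref{jack},
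\begin{equation}\label{anom}
\Gamma_{n+m}(g)-\Gamma_n(g)\leq-c\,m\log N .
\end{equation}

Let ${\cal L}(\tau,g)$ be the logarithm of the average of $\exp[\sum f(\lambda_j)-N\int f\,d\mu^\tau]$ in the potential $V^\tau-g/(\beta N)$. The partition functions telescope, and Lemma~\ref{loc} gives
\[
\sum_{\tau=0}^{m-1}\big[{\cal L}(\tau,g)-{\cal L}(\tau,0)\big]=\Gamma_{n+m}(g)-\Gamma_n(g)+\Op(1).
\]
The potentials $V^\tau$ are uniformly smooth, so by Theorem~\ref{T1} the mean of $X(f)$ is bounded in all of them. Integrating this mean from $\tau$ to $\tau+1$ gives ${\cal L}(\tau,0)=O(1)$. By \eqref{anom}, ${\cal L}(\tau,g)\leq-c'\log N$ for some $\tau$.

For this $\tau$ put $\tilde V_N=V^\tau-g/(\beta N)$. By linearity of \eqref{small} and symmetry of the logarithmic kernel, the term with $g$ changes $N\int f\,d\mu^\tau$ by $\int g\varsigma\,d\theta=o(1)$. Markov's inequality now proves the following statement.

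\emph{For every smooth $V$ in the ball there are a smooth $f$, a constant $c>0$, and smooth potentials $\tilde V_N\to V$ in $C^{1+\alpha}$, such that in the potential $\tilde V_N$}
\begin{equation}\label{div}
\mathbb P\big(X(f)\leq-c\log N\big)\to1\qquad(N\to\infty,\ N\text{ even}).
\end{equation}

It remains to obtain a single potential. We construct smooth pairs $(V_{(k)},f_{(k)})$, starting from $(0,0)$. Apply the statement to $V_{(k-1)}$. With the resulting $f$, choose $t>0$ so that $\|tf\|_{C^k}$ is as small as we wish. Then choose $N_k$ large and put $V_{(k)}=\tilde V_{N_k}$. By \eqref{div}, one of $f_{(k-1)}$ and $f_{(k-1)}+tf$ satisfies $\mathbb P(|X|>\sqrt{\log N_k})>\frac13$ at $N=N_k$. Call it $f_{(k)}$.

At fixed $N_k$ this inequality is an open condition on $(V,f)\in C^{1+\alpha}\times C^0$. We take all later increments so small that the pair stays in a closed ball on which it holds, and that the increments are summable. Then $V_{(k)}$ converges in $C^{1+\alpha}$, inside the prescribed neighborhood, and $f_{(k)}$ converges in $C^\infty$. The limits satisfy the inequality at every $N_k$.
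\end{proof}

\section{Conclusion}

Under $(H_\alpha)$, the gaussian law with variance \eqref{var} holds for every potential smoother than $C^{\max(1,2-2/\beta)}$. In particular the higher cumulants of smooth linear statistics vanish, as Beenakker predicted. The edges enter the proof only through Lemma~\ref{rig} and the cutoff in Sec.~6. This explains why fixed, free and multicritical end points give the same variance.

For $\beta>2$ the form of the potential does matter below the exponent $2-2/\beta$. The cause is the discreteness of the spectrum, which linear response leaves out. It appears on one side of the threshold as the sum over labels in Eq.~\eqref{theta}, and on the other as the cost \eqref{gap} of overfilling a commensurate potential.

Two questions are not settled here. One is the borderline case $\alpha=1-2/\beta$. The other concerns the centering. Theorem~\ref{T2} disproves the limit law for statistics centered by the equilibrium measure. It does not determine the variance about the exact mean. The pinning picture suggests that this variance also departs from Eq.~\eqref{var}, but we have not proved it.

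\end{document}
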